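\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Geometric GAN at Finite Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric GAN moves a generator along the normal vector of the SVM hyperplane that separates a mini-batch of true samples from a mini-batch of fake samples. Lim and Ye proved that its equilibria recover the data distribution, but only for an idealized game with infinite batches. We determine when this conclusion holds at a finite batch size $n$. Let $\tau$ be the SVM tuning parameter times the squared diameter of a characteristic feature map. We show that the data distribution is the unique equilibrium when $\tau$ is below a threshold of order $1/\sqrt{n\log n}$, and that this order is sharp. Above the threshold, the worst-case total variation error of an equilibrium is $\tau\exp(-\Theta(1+1/(n\tau^2)))$ for $\tau\le 1$. These bounds involve neither a dimension nor a density. We also give a geometric condition on the features under which recovery is exact for every $n$ and $\tau$, and we obtain the conclusions of Lim and Ye as a limit with an explicit rate.
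\end{abstract}

\section{Introduction}

A generative adversarial net (GAN) \cite{gan} learns a data distribution $P$ through a game between a generator and a discriminator. In the geometric GAN of Lim and Ye \cite{limye}, the discriminator is an affine function $D(x)=\ip{w}{\Phi(x)}+b$ of a feature vector $\Phi(x)$. Given true samples $x_1,\dots,x_n$ and fake samples $y_1,\dots,y_n$, it minimizes the soft-margin support vector machine (SVM) cost
\begin{equation}\label{eq:svm}
\hat R(w,b)=\frac{\|w\|^2}{2Cn}+\frac1n\sum_{i=1}^n[1-D(x_i)]_+ +\frac1n\sum_{i=1}^n[1+D(y_i)]_+ ,
\end{equation}
where $C>0$ is a tuning parameter and $[t]_+=\max\{t,0\}$. The generator then moves its features in the direction of $w$. The resulting hinge loss has become a standard GAN objective \cite{sngan}.

The main theorem of \cite{limye} says that at an equilibrium the generated distribution equals $P$ and the discriminator cost equals $2$. It concerns the game obtained by formally letting $n\to\infty$ in \eqref{eq:svm}. This step removes both the sampling noise and the margin term $\|w\|^2$, although the SVM was chosen because batches are small compared with the feature dimension. Since the SVM depends nonlinearly on its batch, it is not clear that its normal vector points the right way on average.

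Here we keep $n$ and $C$ finite. Let $\Delta$ bound the diameter of the features, and put $\tau=C\Delta^2$. Assuming that feature means distinguish distributions, we prove the following.
\begin{itemize}
\item {\bf Exact recovery.} The data distribution is always an equilibrium. It is the only one if $n\tau^2(5+\log n)\le1$. For a class of feature maps that we call Markovian, it is the only one for all $n$ and $C$.
\item {\bf Dimension-free error bound.} Every equilibrium has the same null sets as $P$ and is within total variation distance $\tau\min\{1/8,e^{-1/(2n\tau^2)}\}$ of it.
\item {\bf Large sample limit.} For fixed $C$ and totally bounded features, all equilibria tend to $P$ and their cost tends to $2$, at an explicit rate.
\item {\bf Sharpness.} Spurious equilibria exist for some feature maps as soon as $n\min\{\tau,1\}^2\log n$ exceeds an absolute constant. Their error matches the upper bound up to the constants in front and in the exponent.
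\end{itemize}
In particular, for fixed $C$ and $\Delta$, no batch size is large enough to make the error small for all feature maps at once.

\section{Related Approaches}

\subsection{Equilibria at the population level}

Theorem~3.1 of \cite{limye} adapts an argument for energy-based GANs \cite{ebgan}. Its proof assumes that both distributions have densities, that the discriminator can be optimized pointwise, and that the generator can produce any density. Later work treats restricted discriminators \cite{liu}, the existence of Nash equilibria with and without a realizable target \cite{farnia}, and divergences regularized by a Hilbert norm \cite{stein}. In these analyses the discriminator responds to the two distributions themselves, rather than to a random batch.

\subsection{Discriminators fitted to a mini-batch}

Fitting a discriminator to finitely many samples is known to introduce bias. Bellemare et al.\ \cite{bellemare} and Stanczuk et al.\ \cite{stanczuk} showed that the expected batch Wasserstein loss can have wrong minimizers. Bi\'nkowski et al.\ \cite{binkowski} showed that a bias remains when the discriminator is trained on one sample and evaluated on another. Li et al.\ \cite{dualing} solved for a linear discriminator on each batch by duality, and observed that this optimizes a lower bound on the population objective. Batch bias has also been studied recently for drifting models \cite{drifting}. These results do not locate the equilibria of the SVM game.

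The closest result is due to Carmichael and Marron \cite{cm}, who sharpened an observation implicit in \cite{hastie}. For balanced classes and $C<2/(n\Delta^2)$, the SVM direction is the mean difference direction. The expected normal vector is then a multiple of the difference of the population means, and exact recovery follows. To our knowledge, this range $\tau<2/n$, in which the SVM is linear in its batch, is the only one where exact recovery could be read off from earlier work. We extend it to the optimal order $1/\sqrt{n\log n}$ and describe what happens beyond it.

\section{Geometric GAN with Finite Batches}

\subsection{The mini-batch game}

Let $\Xc$ be a standard Borel space, let $\Xi$ be a separable Hilbert space, and let $\Phi:\Xc\to\Xi$ be measurable with $\|\Phi(x)-\Phi(y)\|\le\Delta$ for all $x,y$. Write $\mu_Q=\int\Phi\,dQ$ and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. We call $\Phi$ {\em characteristic} if $Q\mapsto\mu_Q$ is injective on probability measures. Gaussian and Laplace kernel features are examples \cite{sriperumbudur}. This assumption takes the place of the unrestricted discriminator in \cite{limye}. The feature map may have been learned, but it does not depend on the current batch.

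Let $Q$ be the generated distribution. A batch consists of independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$. The discriminator minimizes \eqref{eq:svm} on this batch. Its normal vector $w$ is unique, and we set
\[
\bar w(Q)=E[w],\qquad R_n(Q)=E\big[\min\hat R\big].
\]
The generator minimizes the expectation of $-D$ on fresh samples, with the discriminator held fixed. The offset $b$ does not affect its choice. As in \cite{limye}, the generator is unrestricted. Thus $Q$ is an {\em equilibrium} if
\begin{equation}\label{eq:nash}
\ip{\bar w(Q)}{\mu_Q}\ \ge\ \ip{\bar w(Q)}{\mu_{Q'}}\qquad\text{for every distribution }Q'.
\end{equation}
Fresh samples are essential. If the generator were scored on the batch used to fit the SVM, then $P$ itself would not be an equilibrium unless it were a point mass (see the remark after Lemma~\ref{lem:det}).

\subsection{Geometric interpretation of equilibria}

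We recall the Karush--Kuhn--Tucker (KKT) conditions \cite{ss}. Any primal solution $(w,b)$ and any dual solution $(\alpha,\beta)\in[0,C]^{2n}$ satisfy
\begin{equation}\label{eq:kkt1}
w=\sum_i\alpha_i\Phi(x_i)-\sum_i\beta_i\Phi(y_i),\quad \sum_i\alpha_i=\sum_i\beta_i,\quad
nC\min\hat R=\sum_i(\alpha_i+\beta_i)-\frac{\|w\|^2}2,
\end{equation}
\begin{equation}\label{eq:kkt2}
\alpha_i=\begin{cases}C,&D(x_i)<1,\\0,&D(x_i)>1,\end{cases}\qquad
\beta_i=\begin{cases}C,&D(y_i)>-1,\\0,&D(y_i)<-1.\end{cases}
\end{equation}
Note that $\sum_i\alpha_i>0$, since otherwise $w=0$ and $1\le b\le-1$. If the dual solution is not unique, we take the one of least Euclidean norm. This choice is a measurable function of the Gram matrix. It respects permutations within a class and the exchange of the two classes.

The weighted support vectors define two measures of equal mass,
\[
\nu^+(A)=E\sum_i\alpha_i\one_A(x_i),\qquad \nu^-(A)=E\sum_i\beta_i\one_A(y_i),
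\]
with $\nu^+\le nCP$ and $\nu^-\le nCQ$. The next lemma is an averaged form of the reduced convex hull picture of the SVM \cite{bennett}.

\begin{lemma}\label{lem:balance}
A distribution $Q$ is an equilibrium if and only if $\bar w(Q)=0$. If $\Phi$ is characteristic, this is also equivalent to $\nu^+=\nu^-$.
\end{lemma}
\begin{proof}
If $\bar w=0$, then \eqref{eq:nash} is trivial. Conversely, let $f=\ip{\bar w}{\Phi}$. Taking point masses for $Q'$ in \eqref{eq:nash} shows that $f=\sup f$ holds $Q$-almost everywhere, and hence $\nu^-$-almost everywhere. Since $\bar w=\int\Phi\,d(\nu^+-\nu^-)$ and the two masses agree,
\[
\|\bar w\|^2=\int(f-\sup f)\,d(\nu^+-\nu^-)=\int(f-\sup f)\,d\nu^+\le0 .
\]
The last assertion follows by normalizing $\nu^+$ and $\nu^-$.
\end{proof}

The game therefore matches the distributions of the true and fake {\em support vectors}. The question is whether this forces the distributions of the samples to match.

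\subsection{Recovery of the data distribution}

We call $\Phi$ {\em Markovian} if taking absolute values never shrinks the margin: for every $(w,b)$ there is $(w',b')$ such that
\[
\ip{w'}{\Phi(x)}+b'=|\ip{w}{\Phi(x)}+b|\ \text{ for all }x,\qquad \|w'\|\le\|w\|.
\]
This is the contraction property of Beurling and Deny \cite{bd}.

\begin{theorem}\label{thm:main}
Let $\Phi$ be characteristic, let $P$ be any distribution, and let $n\ge1$, $C>0$ and $\tau=C\Delta^2$. Then $P$ is an equilibrium, and every equilibrium $Q$ has the following properties.
\begin{enumerate}
\item[(a)] If $n\tau^2(5+\log n)\le1$, then $Q=P$.
\item[(b)] If $\Phi$ is Markovian, then $Q=P$, whatever the values of $n$ and $C$.
\item[(c)] In all cases, $P$ and $Q$ have the same null sets, $0\le 2-R_n(Q)\le\tau/2$, and
\[
\TV(P,Q)\le\tau\min\Big\{\frac18,\ e^{-1/(2n\tau^2)}\Big\}.
\]
\item[(d)] If $\Xc$ has a partition into $M$ measurable sets whose images under $\Phi$ have diameter at most $\epsilon\Delta$, then
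\[
2\,\TV(P,Q)\le 2-R_n(Q)\le 32\,\tau\epsilon^2+48\Big(\frac{\tau M^2}{n}\Big)^{1/3}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{ap:main}.
\end{proof}

Suppose that $\Phi(\Xc)$ is totally bounded, as it is for continuous features on a compact space. For any fixed $C$, part (d) gives $\TV(P,Q)\to0$ and $R_n(Q)\to2$ as $n\to\infty$, uniformly over $P$ and over its equilibria. These are the two conclusions of \cite[Theorem~3.1]{limye}, now obtained as limits of the finite games.

To state the converse, let $\Ec(n,\tau)$ be the supremum of $\TV(P,Q)$ over all characteristic feature maps and tuning parameters with $C\Delta^2\le\tau$, all $P$, and all equilibria $Q$. By part (a), $\Ec(n,\tau)=0$ when $n\tau^2(5+\log n)\le 1$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $K$ with the following property. If $\bar\tau=\min\{\tau,1\}$ satisfies $n\bar\tau^2\log n\ge K$, then
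\[
\frac{\bar\tau}{K}\exp\Big(-\frac{K}{n\bar\tau^2}\Big)\ \le\ \Ec(n,\tau)\ \le\ 2\bar\tau\exp\Big(-\frac1{2n\bar\tau^2}\Big).
\]
The lower bound holds already for finite sample spaces.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{ap:sharp}.
\end{proof}

Hence the threshold for exact recovery has order $1/\sqrt{n\log n}$, including the logarithm. For fixed $\tau$ and large $n$, the worst error has order $\min\{\tau,1\}$. So the linear bound in (c) has the right order, and the convergence in (d) must depend on the features.

The spurious equilibria arise as follows. Most of the mass sits on the vertices of a hexagon, and its sampling noise can push $w$ into a corner of the region allowed by the margin. At such a corner, a few light points lie on the margin boundaries. A small surplus of true samples at the light points tilts the hyperplane and moves some of them out of the margin, where their true samples cease to be support vectors. The weight lost in this way exceeds the surplus, so on average the SVM reports the surplus as a deficit.

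Part (b) shows that suitable features exclude this effect. Such features exist in every dimension.

\begin{example}[Multiscale features]
Let $\Xc=[0,1)^d$ and $\Phi(x)=(2^{-j(I)}\one_I(x))_I$, where $I$ runs over the dyadic cubes of levels $j(I)\ge1$. This map is bounded. It is characteristic because $\mu_Q$ determines the mass of every dyadic cube. Given $(w,b)$, put $a_{\Xc}=b$ and $a_I=a_{\mathrm{parent}(I)}+2^{-j(I)}w_I$. Then $D(x)$ is the limit of $a_I$ along the cubes containing $x$. Replacing every $a_I$ by $|a_I|$ replaces $D$ by $|D|$ and does not increase any $|w_I|$, so $\Phi$ is Markovian. Consequently $P$ is the unique equilibrium for every $P$, every $C$ and every batch size.
\end{example}

\section{Conclusion}

We have extended the equilibrium theorem for geometric GAN to finite batches and a finite margin penalty. Exact recovery holds for all characteristic features up to $C\Delta^2\asymp1/\sqrt{n\log n}$ and no further. Beyond this threshold the error obeys a sharp dimension-free bound, and it vanishes for Markovian features. Like the theorem of \cite{limye}, these results describe equilibria and do not assert that gradient iterations reach them. Our counterexamples use specially constructed features and large constants. Whether Gaussian kernel features admit spurious equilibria remains open.

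\begin{thebibliography}{99}\small
\bibitem{bellemare} M.~G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
\bibitem{bennett} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. {\em ICML}, 2000.
\bibitem{bentkus} V.~Bentkus. On the dependence of the Berry--Esseen bound on dimension. {\em J. Statist. Plann. Inference} 113, 2003.
\bibitem{bd} A.~Beurling and J.~Deny. Espaces de Dirichlet I. Le cas \'el\'ementaire. {\em Acta Math.} 99, 1958.
\bibitem{binkowski} M.~Bi\'nkowski, D.~J. Sutherland, M.~Arbel and A.~Gretton. Demystifying MMD GANs. {\em ICLR}, 2018.
\bibitem{bs} H.~Brezis and W.~A. Strauss. Semi-linear second-order elliptic equations in $L^1$. {\em J. Math. Soc. Japan} 25, 1973.
\bibitem{cm} I.~Carmichael and J.~S. Marron. Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767, 2017.
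\bibitem{farnia} F.~Farnia and A.~Ozdaglar. Do GANs always have Nash equilibria? {\em ICML}, 2020.
\bibitem{gan} I.~Goodfellow et al. Generative adversarial nets. {\em NIPS}, 2014.
\bibitem{hastie} T.~Hastie, S.~Rosset, R.~Tibshirani and J.~Zhu. The entire regularization path for the support vector machine. {\em JMLR} 5, 2004.
\bibitem{dualing} Y.~Li, A.~Schwing, K.-C. Wang and R.~Zemel. Dualing GANs. {\em NIPS}, 2017.
\bibitem{limye} J.~H. Lim and J.~C. Ye. Geometric GAN. arXiv:1705.02894, 2017.
\bibitem{liu} S.~Liu, O.~Bousquet and K.~Chaudhuri. Approximation and convergence properties of generative adversarial learning. {\em NIPS}, 2017.
\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. {\em Surveys in Combinatorics}, 1989.
\bibitem{sngan} T.~Miyato, T.~Kataoka, M.~Koyama and Y.~Yoshida. Spectral normalization for generative adversarial networks. {\em ICLR}, 2018.
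\bibitem{ss} B.~Sch\"olkopf and A.~J. Smola. {\em Learning with Kernels}. MIT Press, 2002.
\bibitem{sriperumbudur} B.~K. Sriperumbudur et al. Hilbert space embeddings and metrics on probability measures. {\em JMLR} 11, 2010.
\bibitem{stanczuk} J.~Stanczuk, C.~Etmann, L.~M. Kreusser and C.-B. Sch\"onlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.
\bibitem{stein} V.~Stein, S.~Neumayer, N.~Rux and G.~Steidl. Wasserstein gradient flows for Moreau envelopes of $f$-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024.
\bibitem{drifting} J.~Zhang, Z.~Deng, J.~Lu, Z.~Wang and R.~Zhang. Analytical correction for subsampling bias in drifting models. arXiv:2604.27239, 2026.
\bibitem{ebgan} J.~Zhao, M.~Mathieu and Y.~LeCun. Energy-based generative adversarial networks. {\em ICLR}, 2017.
\end{thebibliography}

\appendix

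\section{Proof for Theorem~\ref{thm:main}}\label{ap:main}

The game is unchanged if we translate $\Phi$ or replace $(\Phi,C)$ by $(\Phi/\Delta,C\Delta^2)$. In this appendix we therefore assume $\Delta=1$, $\|\Phi\|\le1$ and $C=\tau$. Define
\[
s=nC^2,\qquad \xi=C\sum_i\big(\Phi(x_i)-\Phi(y_i)\big),\qquad T=\ip{w}{\xi},\qquad \varrho=\sum_i(C-\alpha_i)+\sum_i(C-\beta_i).
\]
The two sums in $\varrho$ are equal. We use three lemmas.

\begin{lemma}\label{lem:det}
Every batch satisfies
\begin{gather}
\varrho+\|w\|^2\le T,\qquad nC(2-\min\hat R)=\varrho+\tfrac12\|w\|^2,\label{eq:det1}\\
\varrho\le\tfrac14\|\xi\|^2\,\one\{\|\xi\|>2\},\qquad C\sum_i\big(|D(x_i)|+|D(y_i)|\big)\le4nC+T.\label{eq:det2}
\end{gather}
\end{lemma}
\begin{proof}
Let $t_1,\dots,t_{2n}$ be the numbers $D(x_i)$ and $-D(y_i)$, and let $a_1,\dots,a_{2n}$ be the corresponding dual coefficients. In $\sum_j(C-a_j)t_j$ the offset cancels, so this sum equals $\ip{w}{\xi-w}$. By \eqref{eq:kkt2}, $(C-a_j)t_j=(C-a_j)+C[t_j-1]_+$. Hence
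\[
T=\varrho+\|w\|^2+C\sum_j[t_j-1]_+ .
\]
Together with \eqref{eq:kkt1}, this gives \eqref{eq:det1}. It also gives $\varrho\le\|w\|\|\xi\|-\|w\|^2\le\|\xi\|^2/4$. If $\varrho>0$, then $D(x_i)\ge1$ and $D(y_j)\le-1$ for some $i,j$, so $\|\xi\|>\|w\|\ge2$. For the last inequality, sum $|t_j|\le2+2[t_j-1]_+-t_j$ and use $C\sum_jt_j=T$.
\end{proof}

\noindent{\em Remark.} Let $Q=P$. Exchanging the two classes preserves the law of the batch and changes the sign of $w$. Thus $\bar w(P)=0$ and $E\sum_i\ip{w}{\Phi(y_i)}=-E[T]/(2C)$. If $T=0$, then $\varrho=0$ and $\xi=w=0$. So for characteristic $\Phi$ we have $E[T]>0$ unless $P$ is a point mass. A generator scored on the fitting batch would then gain by switching to a constant output, whose expected score $\ip{\bar w(P)}{\Phi(x)}$ is $0$.

\begin{lemma}\label{lem:reweight}
Suppose that $\Xc$ has a partition as in part (d), and let $0<\eta\le1$. There are random numbers $\eta_i\in[-\eta,\eta]$ with $\sum_i\eta_i=0$ such that $e=\sum_i(1+\eta_i)\Phi(x_i)-n\mu_P$ satisfies
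\[
(E\|e\|^2)^{1/2}\le\sqrt{2n}\,\epsilon+4M/\eta .
\]
\end{lemma}
\begin{proof}
Discard the cells of probability zero. Let $k_j$ be the number of $x_i$ in cell $j$, let $\lambda_j=E[k_j]$, and let $\phi_j$ be the conditional mean of $\Phi$ in that cell. Put $Y_j=|\lambda_j-k_j|$ and $G=\sum_j[Y_j-\eta k_j]_+$.

Let $d_j$ be $\lambda_j-k_j$ truncated to $[-\eta k_j,\eta k_j]$. Then $|\sum_jd_j|\le G$. Shrink the positive or the negative $d_j$ proportionally until $\sum_jd_j=0$. After this step, $\sum_j|k_j+d_j-\lambda_j|\le2G$. Set $\eta_i=d_j/k_j$ when $x_i$ lies in cell $j=j(i)$. Then
\[
e=\sum_i(1+\eta_i)\big(\Phi(x_i)-\phi_{j(i)}\big)+\sum_j(k_j+d_j-\lambda_j)\phi_j .
\]
Given the cell labels, the first sum has independent centered terms, each with second moment at most $4\cdot\epsilon^2/2$. The second sum has norm at most $2G$.

It remains to show that $E[Y_j-\eta k_j]_+^2\le4/\eta^2$. If $\lambda_j<1$, this follows from $E[Y_j^2]\le1$. If $\lambda_j\ge1$, it follows from
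\[
[Y_j-\eta k_j]_+\le[2Y_j-\eta\lambda_j]_+\le Y_j^2/(\eta\lambda_j)
\]
and the binomial moment bound $E[Y_j^4]\le\lambda_j+3\lambda_j^2\le4\lambda_j^2$.
\end{proof}

From now on, $k_x$ and $l_x$ denote the numbers of true and fake samples equal to $x$. We also write
\[
\gamma(A)=\sum_i\alpha_i\one_A(x_i)-\sum_i\beta_i\one_A(y_i),\qquad\gamma_x=\gamma(\{x\}).
\]
The next lemma uses the comparison technique behind $L^1$ contraction for elliptic equations \cite{bs}.

\begin{lemma}\label{lem:compare}
Let $\Phi$ be characteristic and Markovian, and consider two batches, the second marked by primes. Suppose that $k_x\ge k'_x$ and $l_x\le l'_x$ for $x\in A$, and that the reverse inequalities hold for $x\notin A$. Then $\gamma(A)\ge\gamma'(A)$.
\end{lemma}
\begin{proof}
Let $W$ be the finite set of points in the two batches, and replace $A$ by $A\cap W$. The features of $W$ are affinely independent because $\Phi$ is characteristic. So for each $f\in\mathbb R^W$ there is a unique $w_f$ in the span of their differences such that $\ip{w_f}{\Phi}-f$ is constant on $W$. It is the shortest normal vector of a discriminator that agrees with $f$ on $W$.

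Define a symmetric matrix $L$ by $f^\top Lf'=\ip{w_f}{w_{f'}}$. Its rows sum to zero. The Markov property gives $\|w_{|f|}\|\le\|w_f\|$. Taking $f=\one_{\{x\}}-\one_{\{y\}}$ shows that $L_{xy}\le0$ for $x\ne y$. By \eqref{eq:kkt1}, $w=w_D$ and $\ip{w}{w_f}=\sum_x\gamma_xf_x$ for all $f$. Thus $\gamma=LD$ on $W$, and likewise $\gamma'=LD'$.

Now let $f=D-D'$ and $J=\{f>0\}\cup(A\cap\{f=0\})$. Then
\[
(\gamma-\gamma')(J)=\sum_{x\in J,\ y\in W\setminus J}(-L_{xy})(f_x-f_y)\ge0 .
\]
Let $x\in A\setminus J$, so that $D(x)<D'(x)$. Either $D(x)<1$ or $D'(x)>1$. In both cases, \eqref{eq:kkt2} and $k_x\ge k_x'$ show that the total $\alpha$-weight at $x$ is at least the total $\alpha'$-weight. Similarly, either $D(x)<-1$ or $D'(x)>-1$, so the total $\beta$-weight is at most the total $\beta'$-weight. Hence $\gamma_x\ge\gamma'_x$ on $A\setminus J$. Exchanging the batches gives $\gamma_x\le\gamma'_x$ on $J\setminus A$. Therefore $(\gamma-\gamma')(A)\ge(\gamma-\gamma')(J)\ge0$.
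\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We saw above that $\bar w(P)=0$, so $P$ is an equilibrium. Let $Q$ be any equilibrium. By Lemma~\ref{lem:balance}, $E[w]=0$ and $\nu^+=\nu^-$. Hence $nC(P-Q)$ is the difference of the positive measures $nCP-\nu^+$ and $nCQ-\nu^-$, each of mass $E[\varrho]/2$. With \eqref{eq:det1}, this yields
\begin{equation}\label{eq:chain}
2\,\TV(P,Q)\le\frac{E[\varrho]}{nC}\le2-R_n(Q)\le\frac{E[T]}{nC},\qquad E[T]=E\ip{w}{\xi-E\xi}.
\end{equation}

\medskip\noindent{\em Part (c).} If $P(A)>0$, then with positive probability all $x_i$ lie in $A$. Since $\sum_i\alpha_i>0$, we get $\nu^+(A)>0$. Thus $P$ has the same null sets as $\nu^+$. In the same way, $Q$ has the same null sets as $\nu^-=\nu^+$.

A random vector in a set of diameter $1$ has variance at most $1/2$, so $E\|\xi-E\xi\|^2\le s$. By \eqref{eq:det1} and completion of the square,
\begin{align*}
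E[\varrho]&\le E\big[\ip{w}{\xi-E\xi}-\|w\|^2\big]\le s/4,\\
nC(2-R_n(Q))&\le E\big[\ip{w}{\xi-E\xi}-\tfrac12\|w\|^2\big]\le s/2 .
\end{align*}
Hence $\TV(P,Q)\le\tau/8$ and $2-R_n(Q)\le\tau/2$.

It follows that $\|E\xi\|\le nC\,\TV(P,Q)\le s/8$, and so $E\|\xi\|\le s/8+\sqrt s$. Changing one of the $2n$ samples changes $\|\xi\|$ by at most $C$. McDiarmid's inequality \cite{mcdiarmid} therefore gives
\begin{equation}\label{eq:tail}
\Pr\big(\|\xi\|>s/8+\sqrt s+t\big)\le e^{-2t^2/(2nC^2)}=e^{-t^2/s},\qquad t\ge0 .
\end{equation}
If $s\le1/4$, then $s/8+\sqrt s\le1$, and \eqref{eq:det2} gives
\[
E[\varrho]\le e^{-1/s}+\frac12\int_1^\infty(1+t)e^{-t^2/s}\,dt\le(1+s/2)e^{-1/s}.
\]
In this case $\TV(P,Q)\le\tau\frac{9}{16s}e^{-1/s}\le\tau e^{-1/(2s)}$. If $s>1/4$, the same bound follows from $1/8<e^{-2}<e^{-1/(2s)}$.

\medskip\noindent{\em Part (a).} For $x\in\Xc$, let $F_x$ be the value of $1-\alpha_1/C$ when $x_1=x$, viewed as a function of the other $2n-1$ samples. Put
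\[
u(x)=\int F_x\,d(P^{n-1}\otimes Q^n),\qquad v(x)=\int F_x\,d(Q^{n-1}\otimes P^n).
\]
By the symmetries of the dual solution, $\nu^+=nC(1-u)P$ and $\nu^-=nC(1-v)Q$.

The hypothesis gives $s\le1/5$, so $s/8+\sqrt s+C\le s/8+2\sqrt s<1$. Replacing one sample by $x$ changes $\|\xi\|$ by at most $C$. Thus \eqref{eq:det2} and \eqref{eq:tail} imply, for every $x$,
\[
0\le u(x),v(x)\le\Pr(\|\xi\|>2-C)\le\kappa,\qquad\text{where }\kappa=e^{-1/s}\le e^{-5}/n .
\]
Since $\nu^+=\nu^-$, we have $dP/dQ=(1-v)/(1-u)$. Let $h<\infty$ be the supremum of the absolute value of the logarithm of this ratio. The two product measures above have a density ratio in $[e^{-2nh},e^{2nh}]$. As $F_x\ge0$, it follows that $|u-v|\le\kappa(1-e^{-2nh})\le2n\kappa h$. Therefore
\[
h\le\frac{\sup|u-v|}{1-\kappa}\le\frac{2n\kappa}{1-\kappa}\,h .
\]
The factor on the right is less than $1$. Hence $h=0$ and $Q=P$.

\medskip\noindent{\em Part (b).} Suppose that $Q\ne P$, and let $A$ be a positive set in the Hahn decomposition of $P-Q$. Use independent maximal couplings to draw $(x_i,x_i')$ with marginals $(P,Q)$ and $(y_i,y_i')$ with marginals $(Q,P)$. If $x_i\ne x_i'$, then $x_i\in A$ and $x_i'\notin A$. If $y_i\ne y_i'$, then $y_i\notin A$ and $y_i'\in A$. So Lemma~\ref{lem:compare} gives $\gamma(A)\ge\gamma'(A)$.

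With probability $\TV(P,Q)^{2n}>0$ all the pairs differ, and then $\gamma(A)=\sum_i\alpha_i>0\ge\gamma'(A)$. Thus $E\gamma(A)>E\gamma'(A)$. Exchanging the classes shows that $E\gamma'(A)=-E\gamma(A)$. Hence $\nu^+(A)-\nu^-(A)=E\gamma(A)>0$, a contradiction.

\medskip\noindent{\em Part (d).} Let $\eta=4(\tau M^2/n)^{1/3}$. If $\eta>1/4$, the claimed upper bound exceeds $2$ and is trivial. Otherwise, apply Lemma~\ref{lem:reweight} to the true samples and, with primes, to the fake samples. The numbers $\eta_i$ and $\eta_i'$ each sum to zero, so
\[
\ip{w}{\xi-E\xi}=C\ip{w}{e-e'}-C\sum_i\eta_iD(x_i)+C\sum_i\eta_i'D(y_i).
\]
Put $S=2\sqrt{2n}\,\epsilon+8M/\eta$. By Lemma~\ref{lem:det} and the Cauchy--Schwarz inequality,
\[
E[T]\le CS\sqrt{E[T]}+\eta\,(4nC+E[T])\le\tfrac12E[T]+C^2S^2+4\eta nC .
\]
Consequently $E[T]/(nC)\le32\tau\epsilon^2+256\tau M^2/(n\eta^2)+8\eta$. Substituting the value of $\eta$ and using \eqref{eq:chain} proves (d).
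\end{proof}

\section{Proof for Theorem~\ref{thm:sharp}}\label{ap:sharp}

We first construct a pair $(P,Q)$ and a set $A$ with $P(A)>Q(A)$ but $\nu^+(A)<\nu^-(A)$. Symmetry and the intermediate value theorem then produce an equilibrium.

\subsection{Construction}

Let $m\ge1$ be an integer and let $K_1$ be a large absolute constant. Put
\[
N=\frac n{6m},\qquad\sigma=C\sqrt N,\qquad\delta=e^{-K_1/\sigma^2},
\]
and assume that
\begin{equation}\label{eq:regime}
\sigma\le1,\qquad N\ge\delta^{-100}.
\end{equation}
Then $\delta\le\sigma$, $C\le N^{-1/2}$ and $CN\ge N^{0.49}$. All constants in $O(\cdot)$ below are absolute and do not depend on $K_1$. By increasing $K_1$, we can make $\delta$ and $1/N$ as small as needed.

Let $V=\{t\in\mathbb R^3:t_1+t_2+t_3=0\}$, and define
\[
U=\{e_i-e_j:i\ne j\},\qquad c=(\tfrac12,1,-\tfrac32),\qquad v=(1,\tfrac\delta2,-1-\tfrac\delta2).
\]
A {\em block} consists of $18$ points with features in $V\oplus V$. Six {\em bulk points} $u\in U$ have features $(u,0)$. Twelve {\em probes} $(\pi,\pm)$ have features $(\pm\pi c,\pi v)$, where $\pi$ runs over the permutations of the three coordinates.

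The space $\Xc$ consists of $m$ blocks, placed in mutually orthogonal copies of $V\oplus V$. Call this feature map $\Phi_0$. It satisfies $\|\Phi_0\|^2\le7$. It is not characteristic, and we perturb it at the end. Let $A$ be the set of all probes and $B$ the set of all bulk points. Let $Q_t$ spread mass $t$ uniformly on $A$ and mass $1-t$ uniformly on $B$. Until the final step, we take
\[
q=\frac{2\delta^2}{CN},\qquad P=Q_{(1+\delta)q},\qquad Q=Q_q .
\]
For a probe $x$, we have $E[Ck_x]=\delta^2+\delta^3$ and $E[Cl_x]=\delta^2$. For a bulk point, both expected counts lie in $[N-\sqrt N,N]$. Call a block {\em regular} if all its bulk points $u$ and probes $x$ satisfy
\[
|k_u-N|,\ |l_u-N|\le N^{0.6},\qquad |Ck_x-\delta^2-\delta^3|,\ |Cl_x-\delta^2|\le\delta^5 .
\]
The {\em noise} of a block is the vector $\omega=C\sum_{u\in U}(k_u-l_u)u\in V$.

Consider the hexagon $H=\{t\in V:\ip tu\le1\text{ for all }u\in U\}$. Its vertices are $\pm h_i$, where $h_i=e_i-\frac13(1,1,1)$, and each edge is parallel to some $h_i$. The projection $\Pi_H$ is affine on each of thirteen pieces: $H$ itself, six half-strips over the edges, and six {\em corner regions} that are mapped to the vertices. Likewise, $(a,t)\mapsto\Pi_{aH}(t)$ is continuous and piecewise linear for $a>0$, with thirteen pieces, so it is Lipschitz.

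No coordinate of $c$ is zero. Hence, on each of the seven pieces other than the corner regions, the functions $t\mapsto\ip{\Pi_Ht}{\pi c}\pm1$ are nonconstant affine functions. Let $\Lambda$ be the union of their zero lines and of the lines bounding the corner regions. This is a fixed finite union of lines, and there is an absolute $c_1>0$ such that
\begin{equation}\label{eq:gap}
\big||\ip{\Pi_Ht}{\pi c}|-1\big|\ge c_1\operatorname{dist}(t,\Lambda)\quad\text{for all $\pi$ and all $t$ outside the corner regions.}
\end{equation}
Fix a closed disc $\mathcal D$ inside a corner region, disjoint from $\Lambda$ and at distance at least $2$ from $H$. Call a block {\em critical} if $\operatorname{dist}(\omega,\Lambda)\le\delta$. Call it {\em active} if it is regular and $\omega\in\mathcal D$. For small $\delta$, active blocks are not critical.

\subsection{The SVM on one batch}

Fix a batch, any primal solution $(w,b)$ and any dual solution for $\Phi_0$. Put
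\[
r_x=C(k_x-l_x)-\gamma_x ,
\]
and write $r(\cdot)$ for its sum over a set. Then $r(A)+r(B)=0$. Let $\psi(t)=[|t|-1]_+$, whose subdifferential $\partial\psi$ is odd and monotone. By \eqref{eq:kkt2}, each point $x$ of a regular block has a number $\theta_x\in\partial\psi(D(x))$ such that $r_x=Ck_x\theta_x$ if $\theta_x\ge0$, and $r_x=Cl_x\theta_x$ if $\theta_x\le0$.

Let $(p,z)\in V\oplus V$ be the component of $w$ in a regular block. Its probes have $|\gamma_x|\le2\delta^2$, so \eqref{eq:kkt1} gives
\begin{equation}\label{eq:pz}
p=\omega-\sum_{u\in U}r_uu+O(\delta^2),\qquad|\ip z{\pi v}|\le K_2\delta^2\ \text{ for all }\pi,
\end{equation}
where $K_2$ is absolute.

\begin{lemma}\label{lem:bulk}
The following hold in a regular block.
\begin{enumerate}
\item[(i)] If $b<0$, then $r_u\le0$ for all $u\in U$. If $b>0$, then $r_u\ge0$ for all $u\in U$.
\item[(ii)] If $0\le b\le1/2$, then $p=\Pi_{(1-b)H}(\omega+O(\delta^2))$.
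\item[(iii)] If the block is active, then $\sum_{u\in U}|r_u|\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regularity gives $\|\omega\|=O(N^{0.1})$ and $r_u=CN\theta_u+O(N^{0.1})$. Taking the inner product of \eqref{eq:pz} with $p$, we find
\[
CN\sum_u\theta_u\ip pu\le O(N^{0.1})\|p\|-\|p\|^2\le O(N^{0.2}).
\]
Since $D(\pm u)=b\pm\ip pu$, each pair $\{u,-u\}$ contributes $(\theta_u-\theta_{-u})\ip pu\ge0$ to the sum. As $CN\ge N^{0.49}$, each contribution is less than $1/2$. Hence
\begin{equation}\label{eq:pair}
\ip pu\ge1/2\quad\Longrightarrow\quad\theta_u-\theta_{-u}<1 .
\end{equation}

(i) Suppose that $b<0$ and $r_u>0$. Then $D(u)\ge1$, so $\ip pu>1$ and $D(-u)=2b-D(u)<-1$. Thus $\theta_u>0$ and $\theta_{-u}=-1$, contradicting \eqref{eq:pair}. The case $b>0$ is symmetric.

(ii) If $\ip pu>1-b$, then $D(u)>1$ and $D(-u)<0$, again contradicting \eqref{eq:pair}. So $p\in(1-b)H$. If $r_u>0$, then $\ip pu=1-b$. If $r_u<0$, then $\ip p{-u}\ge1+b$, which forces $b=0$ and $\ip p{-u}=1$. Thus $\sum_ur_uu$ lies in the normal cone of $(1-b)H$ at $p$, and \eqref{eq:pz} gives the claim.

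(iii) If $\sum_u|r_u|<1$, then $\|p-\omega\|\le\sqrt2+O(\delta^2)<2$, so $p\notin H$. Some bulk point then has $|D(u)|>1$. This gives $|r_u|\ge C(N-N^{0.6})>1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:probe}
Let $b\ge0$, and let $A_0$ be the set of probes of a regular block that is not critical. Then $r(A_0)\ge-O(\delta^3)$. If the block is active and $b\le K_2\delta^2$, then $r(A_0)\ge\delta^2$.
\end{lemma}
\begin{proof}
Write $D(\pi,\pm)=\pm L_\pi+b+f_\pi$, where $L_\pi=\ip p{\pi c}$ and $f_\pi=\ip z{\pi v}$. By regularity,
\[
r_{\pi,+}+r_{\pi,-}=\delta^2(\theta_{\pi,+}+\theta_{\pi,-})+O(\delta^3).
\]
If $b>K_2\delta^2$, then $D(\pi,+)>-D(\pi,-)$, and hence $\theta_{\pi,+}+\theta_{\pi,-}\ge0$. So we may assume $0\le b\le K_2\delta^2$. Lemma~\ref{lem:bulk}(ii) then gives $p=\Pi_H\omega+O(\delta^2)$.

First suppose that $\omega$ is outside the corner regions. By \eqref{eq:gap},
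\[
\big||L_\pi|-1\big|\ge c_1\delta-O(\delta^2)>|b+f_\pi| .
\]
The two probes $(\pi,\pm)$ are then either both strictly inside the margin or strictly outside it on opposite sides. In either case $\theta_{\pi,+}+\theta_{\pi,-}=0$.

Now suppose that $\omega$ lies in the corner region of $\pm h_i$. Its distance from the boundary of that region exceeds $\delta$, so Lemma~\ref{lem:bulk}(ii) gives $p=\pm(1-b)h_i$ exactly. Say that $\pi$ has {\em type} $j$ if it moves coordinate $j$ to position $i$. In that case $|L_\pi|=(1-b)|c_j|$ and $\ip{h_i}{\pi v}=v_j$. There are two permutations of type $j$, and their vectors $\pi v$ sum to $3v_jh_i$. We claim that the probes are placed as follows.
\begin{center}
\begin{tabular}{c|l|l}
type & values of $D$ at $(\pi,\pm)$ & $\gamma_{\pi,+}+\gamma_{\pi,-}$, by \eqref{eq:kkt2}\\ \hline
1 & both in $(-1,1)$ & $2\delta^3+O(\delta^5)$\\
2 & one above $1$, one in $(-1,1)$ & $\delta^3-\delta^2+O(\delta^5)$\\
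3 & one above $1$, one below $-1$ & $\delta^3+O(\delta^5)$
\end{tabular}
\end{center}
Here the probe above $1$ is the one with $\pm L_\pi>0$.

Given $(p,b)$, the vector $z$ is the unique minimizer of the strictly convex function
\[
\tfrac12\|z\|^2+C\sum_{x\in A_0}\big(k_x[1-D(x)]_++l_x[1+D(x)]_+\big).
\]
Let $z^0=\sum_\pi(\gamma_{\pi,+}+\gamma_{\pi,-})\pi v$, computed with the coefficients of the claimed placement. If $z^0$ produces that placement, then the gradient vanishes at $z^0$, and so $z=z^0$. Using $v_1+v_2+v_3=0$, we obtain
\[
z^0=3\big(2\delta^3v_1+(\delta^3-\delta^2)v_2+\delta^3v_3\big)h_i+O(\delta^5)=\tfrac32\delta^3h_i+O(\delta^5).
\]
At $z^0$, types 1 and 3 have the values $\pm\frac12+O(\delta^2)$ and $\pm\frac32+O(\delta^2)$. Type 2 has the values $1+f_\pi$ and $-1+2b+f_\pi$, where $f_\pi=\frac34\delta^4+O(\delta^5)>0$. This is the claimed placement. It gives $r(A_0)=2\delta^2+O(\delta^3)\ge\delta^2$. Active blocks belong to this last case, so both assertions follow.
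\end{proof}

\subsection{Averaging over batches}

\begin{lemma}\label{lem:mean}
There is a function $Y$ of the batch such that $E[Y]>12m\delta^3$, and $r(A)\ge Y$ for every dual solution for $\Phi_0$.
\end{lemma}
\begin{proof}
Let $G$ and $F$ be the numbers of active and critical blocks. Let $I$ be $C$ times the number of samples in irregular blocks, so that $\sum|r_x|$ over these blocks is at most $I$. The probes of a regular critical block contribute $O(\delta^2)$ to $r(A)$. Put $Z=K_3(m\delta^3+\delta^2F)+I$, where $K_3$ is a large enough absolute constant. There are three cases.
\begin{itemize}
\item If $b<0$, then Lemma~\ref{lem:bulk}(i) and (iii) give $r(A)=-r(B)\ge G-I$.
\item If $0\le b\le K_2\delta^2$, then Lemma~\ref{lem:probe} gives $r(A)\ge\delta^2G-Z$.
\item If $b>K_2\delta^2$, then the two lemmas give $-Z\le r(A)=-r(B)\le I-G$. Hence $G\le2Z$ and $r(A)\ge G-3Z$.
\end{itemize}
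In every case $r(A)\ge Y:=\delta^2G-3Z$.

A binomial variable with mean $\lambda$ deviates from it by more than $t\le\lambda$ with probability at most $2e^{-t^2/(3\lambda)}$. For the probe counts, the exponent is at least $\delta^8/(6C)\ge N^{0.42}/6$. For the bulk counts, with $t=N^{0.6}/2$, it is at least $N^{0.2}/12$. So a block is irregular with probability $O(e^{-N^{0.2}/12})$. The number of samples in a block has second moment $O(N^2)$, and the Cauchy--Schwarz inequality gives $E[I]=O(m/N)=O(m\delta^3)$.

Next we use the multivariate Berry--Esseen theorem \cite{bentkus}. For i.i.d.\ centered vectors $W_i\in\mathbb R^2$ with identity covariance, it states that the law of $n^{-1/2}\sum_{i\le n}W_i$ and the standard normal law differ by $O(E\|W_1\|^3/\sqrt n)$, uniformly over convex sets.

In a given block, $\omega/C$ is a sum of $n$ i.i.d.\ centered vectors, one for each pair $(x_i,y_i)$. Since $\sum_{u\in U}uu^\top$ is $6$ times the identity on $V$, their covariance is $a/m$ times the identity, where $a=P(B)+Q(B)\in[1,2]$. Their third absolute moment is $O(1/m)$. On convex sets, the law of $\omega$ is therefore within $O(N^{-1/2})$ of the centered normal law with covariance $6a\sigma^2$ times the identity.

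Because $\sigma\le1$, this normal law gives $\mathcal D$ mass at least $e^{-K_0/\sigma^2}$, where $K_0$ is absolute. It gives a strip of width $2\delta$ mass $O(\delta/\sigma)$. As $N^{-1/2}\le\delta$, we obtain
\[
E[G]\ge m\big(e^{-K_0/\sigma^2}-O(\delta)\big),\qquad E[F]=O(m\delta/\sigma).
\]
Thus $E[Y]-12m\delta^3\ge m\delta^2\big(e^{-K_0/\sigma^2}-O(\delta/\sigma)\big)$. Since $\delta/\sigma\le e^{-(K_1-1)/\sigma^2}$, this is positive for all $\sigma\le1$ once $K_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\tau\le1$, the upper bound follows from Theorem~\ref{thm:main}(c). For $\tau>1$ it is trivial, because $2e^{-1/(2n)}>1$. We prove the lower bound in three steps, assuming \eqref{eq:regime} in the first two.

\medskip\noindent{\em Making the features characteristic.} For $0<\varepsilon\le1$, let $\Phi_\varepsilon(x)=(\Phi_0(x),\varepsilon e_x)$, where $(e_x)_{x\in\Xc}$ is an orthonormal family. This map is characteristic and has diameter at most $6$. The dual feasible set is compact and does not depend on $\varepsilon$, and the dual objective converges uniformly as $\varepsilon\to0$. So every limit point of dual solutions for $\Phi_\varepsilon$ is a dual solution for $\Phi_0$. There are finitely many batches, and hence Lemma~\ref{lem:mean} gives $E[r(A)]>12m\delta^3$ for $\Phi_\varepsilon$ when $\varepsilon$ is small. Fix such an $\varepsilon$.

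\medskip\noindent{\em Finding the equilibrium.} Keep $P$ fixed, and let $\varphi(t)=E\gamma(A)$ when the fake samples are drawn from $Q_t$. This is a polynomial in $t$. For $t=0$ no fake sample lies in $A$, so $\varphi(0)\ge0$. On the other hand,
\[
\varphi(q)=nC\delta q-E[r(A)]=12m\delta^3-E[r(A)]<0 .
\]
Hence $\varphi(t^*)=0$ for some $t^*\in[0,q)$.

We may permute the blocks, permute the three coordinates simultaneously in both components of a block, or change the sign of the first component of a block. These operations induce permutations of $\Xc$ that preserve $P$, $Q_{t^*}$ and all inner products of features. They generate a group that acts transitively on $A$ and on $B$. So $E\gamma_x$ is constant on each of these sets. At $t=t^*$ we have $E\gamma(B)=-E\gamma(A)=0$, and therefore $E\gamma_x=0$ for all $x$. Thus $\bar w(Q_{t^*})=0$, and $Q_{t^*}$ is an equilibrium with
\begin{equation}\label{eq:lower}
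\TV(P,Q_{t^*})\ge\delta q=\frac{2C\delta^3}{\sigma^2}\ge Ce^{-3K_1/\sigma^2}.
\end{equation}

\medskip\noindent{\em Choosing the parameters.} Let $c_0=e^{-100K_1}/36$, $C=c_0\bar\tau$ and $m=\lceil nC^2/6\rceil$. With $\Delta=6$ we have $C\Delta^2\le\tau$. Also $\sigma^2=nC^2/(6m)\le1$. To verify \eqref{eq:regime}, it remains to show that $\sigma^2\log N\ge100K_1$.

If $nC^2\ge6$, then $\sigma^2\ge1/2$ and $N=\sigma^2/C^2\ge e^{200K_1}$, which suffices. Otherwise $m=1$, $N=n/6$ and $\sigma^2=c_0^2n\bar\tau^2/6$. For large $K$, the hypothesis $n\bar\tau^2\log n\ge K$ forces $n\ge36$, and so $\sigma^2\log N\ge c_0^2K/12\ge100K_1$.

In both cases $1/\sigma^2\le2+6/(c_0^2n\bar\tau^2)$. Substituting this into \eqref{eq:lower} gives
\[
\Ec(n,\tau)\ge c_0e^{-6K_1}\,\bar\tau\,\exp\Big(-\frac{18K_1}{c_0^2\,n\bar\tau^2}\Big),
\]
which implies the stated bound for a large enough absolute constant $K$.
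\end{proof}

\end{document}
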